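# Distribution Balancing Can Inherit the Nonparametric Rate of Its First Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distribution balancing estimates a counterfactual distribution function with weights that exactly balance an estimated conditional distribution function on a grid of thresholds. In this paper, we show that the balancing step can destroy $\sqrt n$-consistency. We consider smooth outcome models that are analytic in the $p$ covariates, grids of polylogarithmic size, and localized linear smoothers with bandwidth $h\asymp n^{-\alpha}$, $0<\alpha<1/p$. Fixed polynomials reproduced by the smoother may also be balanced. First, suppose that the inverse propensity score can be approximated through the balance functions, but only with rapidly growing coefficients. Then, for every $\varepsilon>0$, the uniform error exceeds $n^{-\varepsilon}(nh^p)^{-1/2}$ along a subsequence, with or without cross-fitting. Second, this exponent is sharp when the grid has at least of order $\log n$ points and the smoothing bias does not dominate. Third, for such grids and an undersmoothed Nadaraya–Watson first step with one covariate and $nh^2$ growing polynomially, the estimator is efficient at the thresholds themselves if and only if $K(0)=\int K^2$. Finally, in one fixed model with a logistic propensity score and a truncated exponential outcome, entropy balancing with $h\asymp n^{-1/(p+4)}$ has uniform error $n^{-2/(p+4)+o_p(1)}$.

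**Keywords:** Counterfactual distribution function; Covariate balance; Ill-posed problem; Lower bound; Own-observation bias.

## 1 Introduction

Counterfactual distribution functions underlie quantile treatment effects and tests of stochastic dominance. Under unconfoundedness and enough smoothness, they can be estimated at the rate $\sqrt n$ by inverse propensity weighting (Firpo, 2007; Donald and Hsu, 2014). They can also be estimated at that rate by averaging a kernel estimate of the conditional cumulative distribution function (CDF), as in Rothe (2010).

Cai, Fang, Lin and Wu (2024) combined the second approach with the balancing weights of Hainmueller (2012) and Zubizarreta (2015). Their weights have minimum dispersion among those that balance the kernel estimate at $J=O(\log n)$ thresholds. So few thresholds suffice because a CDF that is very smooth in the outcome can be interpolated accurately. They state a functional central limit theorem and report little sensitivity to the bandwidth.

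The same smoothness, however, makes the balance functions nearly collinear. Their Assumption 9(ii) bounds the smallest eigenvalue of the Gram matrix away from zero. This cannot hold as $J\to\infty$, because conditional CDFs at adjacent thresholds differ by $O(1/J)$. It is therefore natural to ask whether the theorem survives without conditions on eigenvalues and Lagrange multipliers. One might expect so, since the weights depend on the balance functions only through their span.

This paper shows that it does not, and identifies the rate that replaces $\sqrt n$. Under an ill-posedness condition, the estimator inherits the pointwise standard error $(nh^p)^{-1/2}$ of its first step, up to a factor $n^{o(1)}$ and along a subsequence. This happens at a fixed distribution, and although the weights converge uniformly to the inverse propensity weights. The result covers analytic outcome models, all bandwidths $h\asymp n^{-\alpha}$ with $0<\alpha<1/p$, and a class of smoothers that includes local polynomials and their cross-fitted versions. In a logistic example it holds along the whole sequence. With one covariate and $h=n^{-1/3}$ in that example, averaging the kernel estimate has error $O_p(n^{-1/2})$, whereas balancing the same estimate has error $n^{-1/3+o_p(1)}$.

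Several earlier papers are related to this work. Balancing fitted values is the model calibration of Wu and Sitter (2001). It was applied to CDFs by Chen and Wu (2002) and to nonparametric fits by Montanari and Ranalli (2005), and Martínez et al. (2017) studied the choice of calibration points. The closest negative results are the leave-in and nonlinearity biases of two-step estimators (Cattaneo and Jansson, 2018; Cattaneo et al., 2019; Newey and Robins, 2018). For kernel first steps these have order $(nh^p)^{-1}$, which is negligible under the bandwidth conditions of Cai et al. (2024). The error found here is essentially the square root of that order. Mammen et al. (2012) and Wu et al. (2026) give upper bounds involving the error of a generated regressor, for targets that are themselves nonparametric. We know of no earlier lower bound of the present kind for a balancing estimator.

The rest of the paper is arranged as follows. Section 2 defines the estimator and states the bounds. Section 3 applies them to an explicit model and to quantiles. Section 4 concludes, and the Appendix contains the proofs.

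## 2 Estimation of Counterfactual Distributions

Let $D\in\{0,1\}$ be the treatment and $X\in[0,1]^p$ the covariates, with $p$ fixed. The potential outcome $Y(1)\in[0,1]$ equals the observed outcome $Y$ when $D=1$. Write $\pi(x)=\mathbb P(D=1\mid X=x)$. Let $F_y(x)=F(y\mid x)$ and $f(y\mid x)$ be the conditional CDF and density of $Y(1)$. The target is $F(y)=\mathbb E F_y(X)$. The untreated arm is handled symmetrically.

We identify a function of $x$ with the vector of its values at $X_1,\dots,X_n$. Products of vectors are coordinatewise, and $\mathbb P_nz=n^{-1}\sum_iz_i$. The symbol $\|\cdot\|$ denotes the supremum norm and $\|\cdot\|_2$ the $L_2$ norm under the law of $X$.

### 2.1 Distribution Balancing Estimation Method

Let $q_j=j/J$ for $j=0,\dots,J$. Let $\mathcal U$ be a fixed finite-dimensional space of polynomials that contains the constants.

**Step 1:** Estimate the conditional CDF by $\widetilde F(y\mid X_i)=\sum_lS_{il}1(Y_l\le y)$, where $S$ is an $n\times n$ smoother matrix.

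**Step 2:** Let $\widehat w$ minimize $\mathbb P_n[D\phi(w)]$ over $w\ge0$, subject to
$$\mathbb P_n[(Dw-1)\widetilde F(q_j\mid X)]=0\ \text{ for all } j,\qquad \mathbb P_n[(Dw-1)u]=0\ \text{ for all } u\in\mathcal U.\tag{1}$$

**Step 3:** Set $\widehat F(y)=\mathbb P_n[D\widehat w\,1(Y\le y)]$.

By the *Nadaraya–Watson case* we mean that $\mathcal U$ consists of the constants and
$$S_{il}=\frac{D_lK_{il}}{\sum_{l'}D_{l'}K_{il'}},\qquad K_{il}=K\{(X_l-X_i)/h\}.$$
Here $K$ is a bounded symmetric probability density supported in $[-1,1]^p$ and bounded away from zero on a punctured neighborhood of the origin. Redefining $K(0)=0$ gives the leave-one-out smoother. With $\phi(w)=w\log w$, this case contains the estimator "Epy 2" of Cai et al. (2024).

### 2.2 Asymptotic Properties

For a bounded function $a$ on $[0,1]$, put $Ta(x)=\int a(y)f(y\mid x)\,dy$. Let $m=\phi'(1/\pi)$ be the inverse propensity score on the dual scale, and define
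$$\mathcal A(R)=\inf\{\|m-Ta-u\|_2:\ \|a\|\le R,\ u\in\mathcal U\}.$$
Thus $\mathcal A(R)$ measures how well the true conditional CDFs approximate $m$ with coefficients of size $R$. Write $N=nh^p$.

**Assumption 1 (Distribution).** *(i) The data are i.i.d. and $Y(1)\perp\!\!\!\perp D\mid X$. (ii) The density $f_X$ of $X$ and $\pi$ are Lipschitz and bounded away from zero on $[0,1]^p$. (iii) $f(y\mid x)$ is bounded away from zero, and $|\partial_y^kF(y\mid x)|\le C_0$ for all $k\geq 1$. (iv) $f(y\mid\cdot)$ has a bounded holomorphic extension to a complex neighborhood of $[0,1]^p$, with neighborhood and bound independent of $y$.*

**Assumption 2 (Tuning).** *(i) $h\asymp n^{-\alpha}$ with $0<\alpha<1/p$. (ii) $(\log n)^c\le J\le(\log n)^C$ for some $c,C>0$. (iii) $\phi$ is convex on $[0,\infty)$, and infinitely differentiable with $\phi''>0$ on $(0,\infty)$.*

**Assumption 3 (Smoother).** *$S$ depends only on $\{(X_i,D_i)\}_{i=1}^n$ and independent randomization. With probability tending to one: (i) $S_{il}=0$ unless $D_l=1$ and $\|X_i-X_l\|\le h$; (ii) $|S_{il}|\le C/N$ and $S_{ii}\ge0$; (iii) $Su=u$ for all $u\in\mathcal U$.*

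**Assumption 4 (Approximation).** *$\mathcal A(R)=O\{(\log R)^{-k}\}$ for every $k$.*

The derivative bound in Assumption 1(iii) is the one used by Cai et al. (2024). Assumption 2 allows the entropy and variance dispersions. Assumption 3 holds in the Nadaraya–Watson case (Lemma 6). It also lists standard properties of local polynomial and partitioning estimators, with or without cross-fitting. Assumption 4 plays the role of their Assumption 9(iv), and it makes the weights consistent.

**Proposition 1.** *Under Assumptions 1–4, with probability tending to one, Step 2 has a unique solution for the treated units. Moreover, $\max_{i:D_i=1}|\widehat w_i-1/\pi(X_i)|=o_p\{(\log n)^{-k}\}$ for every $k$.*

We use three further terms.

- The model is *ill-posed* if there is no $c>0$ with $\mathcal A(R)=O(R^{-c})$.
- It is *regularly ill-posed* if $\mathcal A(R)=R^{-o(1)}$ and $\mathcal A(R^{1+\varepsilon})/\mathcal A(R)\to0$ for every $\varepsilon>0$.
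- The grid is *dense* if $J\log\log n/\log n\to\infty$. The choice $J\asymp\log n$ is dense.

The main result is the following lower bound.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and the model is ill-posed. Let $I=[0,1]$ or, if the grid is dense, let $I$ be any fixed subinterval of positive length. Then, for every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\ \mathbb P\Big\{\sup_{y\in I}|\widehat F(y)-F(y)|\ge n^{-\varepsilon}(nh^p)^{-1/2}\Big\}=1.\tag{2}$$
*If the model is regularly ill-posed, the upper limit is a limit.*

Since $(nh^p)^{-1/2}\asymp n^{-1/2+\alpha p/2}$, no smoother, bandwidth or dispersion allowed by the assumptions gives $\sqrt n$-consistency in the uniform norm. The next theorem shows that the exponent is exact unless the smoothing bias $\beta_n=\sup_y\mathbb P_n|SF_y-F_y|$ dominates.

**Theorem 2.** *Suppose that Assumptions 1–4 hold and the grid is dense. For every $\varepsilon>0$, with probability tending to one,*
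$$\|\widehat F-F\|\le n^{\varepsilon}(nh^p)^{-1/2}+C\beta_n.$$
*In the Nadaraya–Watson case with $\alpha\ge1/(p+4)$, the term $C\beta_n$ can be omitted.*

At the thresholds themselves, the kernel matters. Let
$$\psi_y=\frac{D\{1(Y\le y)-F_y(X)\}}{\pi(X)}+F_y(X)-F(y)$$
be the efficient influence function.

**Theorem 3.** *Consider the Nadaraya–Watson case under Assumptions 1, 2 and 4.*

*(i) If $K(0)=\int K^2$, $p=1$ and $1/4<\alpha<1/2$, then*
$$\max_j|\widehat F(q_j)-F(q_j)-\mathbb P_n\psi_{q_j}|=o_p(n^{-1/2}).$$

*(ii) If $K(0)\ne\int K^2$, the grid is dense and the model is ill-posed, then the conclusions of Theorem 1 hold with the supremum taken over the grid points only.*

The uniform kernel satisfies $K(0)=\int K^2$. A kernel maximized at the origin has $K(0)>\int K^2$ unless it is constant almost everywhere on the set where it is positive. A leave-one-out smoother never satisfies the equality. In an ill-posed model under the conditions of part (i), the estimator is thus efficient at the thresholds and, by Theorem 1, polynomially worse between them.

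**Remark 1.** The following heuristic explains the results. Noise of variance $1/N$ in the balance functions acts as a ridge penalty on the multiplier $\lambda$ (compare Bishop, 1995). Ill-posedness drives $\lambda$ up to the size $N^{1/2}n^{-o(1)}$ that this penalty permits. Two errors of order $\lambda/N$ follow. The true conditional CDFs are left unbalanced, in proportion to $\sum_lS_{il}^2$. Each weight also depends on its own outcome, in proportion to $S_{ii}$. The two errors cancel at the thresholds when $K(0)=\int K^2$. They cannot cancel everywhere, because the first is smooth in $y$ and the second has kinks at the thresholds.

## 3 Applications

### 3.1 A Truncated Exponential Model

Let $X$ be uniform on $[0,1]^p$, let Assumption 1(i) hold, and let
$$f(y\mid x)=\frac{e^{x_1y}}{\zeta(x_1)},\qquad \zeta(t)=\int_0^1e^{ty}dy,\qquad \pi(x)=\pi_0(x_1),\tag{3}$$
where $\pi_0:[0,1]\to(0,1)$ is infinitely differentiable.

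**Proposition 2.** *Consider model (3), with $\phi$ as in Assumption 2.*

*(i) Assumptions 1 and 4 hold.*

*(ii) The model is ill-posed unless $\zeta\cdot\phi'(1/\pi_0)$ extends to an entire function.*

*(iii) If $\phi(w)=w\log w$ and $\pi_0(t)=1/(1+e^{-t})$, then $\log\mathcal A(R)\sim-c\log R/\log\log R$ for some $c>0$. Hence the model is regularly ill-posed.*

Theorems 1 and 2 now give the exact exponent.

**Corollary 1.** *In the setting of Proposition 2(iii), take the Nadaraya–Watson case with $J\asymp\log n$ and $1/(p+4)\le\alpha<1/p$. On every interval $I\subset[0,1]$ of positive length,*
$$\sup_{y\in I}|\widehat F(y)-F(y)|=n^{-(1-\alpha p)/2+o_p(1)}.$$

**Remark 2.** The loss is caused by balancing. The averaging estimator of Rothe (2010) has error
$$\mathbb P_n\widetilde F(y\mid X)-F(y)=\{\mathbb P_nF_y-F(y)\}+\frac1n\sum_l\Big(\sum_iS_{il}\Big)\{1(Y_l\le y)-F_y(X_l)\}+O(\beta_n).$$
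The column sums of $S$ are bounded, so standard maximal inequalities make the first two terms $O_p(n^{-1/2})$ uniformly in $y$. For $p=1$ and $\alpha>1/4$, Lemma 6 gives $\beta_n=o_p(n^{-1/2})$.

### 3.2 Quantile Treatment Effects

Let $Q$ and $\widehat Q$ be the quantile functions of $F$ and $\widehat F$, and fix $0<\tau_1<\tau_2<1$.

**Proposition 3.** *Under the conditions of Theorem 1 with a dense grid, its conclusions hold for $\sup_{\tau\in[\tau_1,\tau_2]}|\widehat Q(\tau)-Q(\tau)|$. Suppose further that the quantiles of $Y(0)$ are estimated by a method equivariant under rescaling of the untreated outcomes. Then the estimated quantile treatment effect fails to be $\sqrt n$-consistent, uniformly on $[\tau_1,\tau_2]$, for at least one of the pairs $(Y(0),Y(1))$ and $(2Y(0),Y(1))$.*

## 4 Conclusion

In ill-posed smooth models, exact balance of a nonparametrically estimated conditional CDF passes the standard error of the first step on to the final estimator. The limit theorem of Cai et al. (2024) therefore cannot be extended by simply deleting its conditions on eigenvalues and multipliers.

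The results have several limits. They concern this family of estimators and are not minimax bounds. They are asymptotic, and the factor $n^{o(1)}$ may be substantial, so they do not conflict with good performance in simulations. For oversmoothed first steps, our upper and lower bounds do not match. We have not treated parametric first steps, additional balance functions that the smoother does not reproduce, or a growing sieve of such functions as in Chan et al. (2016).

# Appendix

We write $A\preceq A'$ if $|A|\le(\log n)^CA'$ for some constant $C$ and all large $n$. Bounds on random quantities hold on an event of probability tending to one, uniformly in their arguments. A deterministic sequence is *negligible* if it is $O\{(\log n)^{-k}\}$ for every $k$. The *design* consists of $S$ and all $(X_i,D_i)$. Put
$$b=(1-\alpha p)/2,\qquad \rho=n^{-1/2}+N^{-1},$$
so that $\sqrt N\asymp n^b$. Every cube of side $6h$ contains $O(N)$ sample points. Assumption 3 and the Cauchy–Schwarz inequality therefore give
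$$\sum_l|S_{il}|\le C,\qquad\sum_i|S_{il}|\le C,\qquad\sum_lS_{il}^2\asymp N^{-1}.\tag{A.1}$$
The classical facts on polynomial approximation used below can be found in DeVore and Lorentz (1993).

## A Proof of Proposition 1

Let $\|G\|_{C^2}=\max(\|G\|,\|G'\|,\|G''\|)$ on $[0,1]$.

**Lemma 1.** *Let $y_0,\dots,y_k\in[0,1]$, $k\ge2$, be equally spaced with spacing at least $c/k$, and let $L_j$ be their Lagrange polynomials. Then $\sum_j\|L_j\|_{C^2}\le C^k$ and, for smooth $G$,*
$$\Big\|G-\sum_jG(y_j)L_j\Big\|_{C^2}\le\|G^{(k+1)}\|/(k-1)!.$$

**Proof of Lemma 1:** We have $\|L_j\|\le(k/c)^k/\{j!(k-j)!\}$, and these bounds sum to at most $(2e/c)^k$. By Markov's inequality for polynomials, each derivative costs a factor of at most $2k^2$. For $s\le2$, Rolle's theorem shows that the $s$th derivative of the interpolation error has $k+1-s$ zeros. It is therefore bounded by $\|G^{(k+1)}\|/(k+1-s)!$. □

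Call $G$ *tame* if $\|G^{(k)}\|\le n$ for all $k\ge1$. Taking $k=k_n=\lceil4\log n/\log\log n\rceil$ in Lemma 1 gives
$$\|G\|_{C^2}\le n^{o(1)}\max_{j\le k_n}|G(y_j)|+n^{-2}\qquad\text{for tame }G.\tag{A.2}$$
The nodes may be placed in any fixed interval. If the grid is dense, they may be chosen among the grid points of that interval.

Let $\mathcal P$ be the polynomials of degree at most $C\log n$ in each coordinate. By Assumption 1(iv), the tensor Chebyshev coefficients of $Ta$ decay geometrically. For large $C$, every $Ta$ is thus within $n^{-3}\|a\|$ of $\mathcal P$ in supremum norm. For $P\in\mathcal P$,
$$\operatorname{Lip}(P)\preceq\|P\|,\qquad\|P\|\preceq\|P\|_2,\qquad\|P\|^2\preceq\mathbb P_n[DP^2].\tag{A.3}$$
The first bound is Markov's inequality. It implies $|P|\ge\|P\|/2$ on one cell of a fixed partition into polylogarithmically many congruent cubes. Each cell has probability, and share of treated units, at least $(\log n)^{-C}$, which gives the other two bounds.

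Let $\Lambda$ be the functions that are constant on each bin $(q_{j-1},q_j]$ and have integral zero. For $\lambda\in\Lambda$,
$$\operatorname{Var}\{\lambda(Y)\mid X=x,D=1\}\ge c\int\lambda^2\ge c\|\lambda\|^2/J.\tag{A.4}$$
Let $\xi^a_l=D_l\{a(Y_l)-Ta(X_l)\}$, and write $\xi^y$ when $a=1(\cdot\le y)$. Given the design, these residuals are independent across $l$ and centered. For $\theta=(\lambda,u)\in\Lambda\times\mathcal U$, define
$$v_\theta=T\lambda+u,\qquad g_\theta=S\lambda(Y)+u=Sv_\theta+S\xi^\lambda,\qquad|\theta|=\|v_\theta\|+\|\lambda\|/\sqrt N.$$
The vectors $g_\theta$ form the span of the vectors balanced in (1).

**Lemma 2.** *Uniformly in $\theta$:*

*(a) $\|Sv_\theta-v_\theta\|\preceq h|\theta|$ and $\|S\xi^\lambda\|\preceq\|\lambda\|/\sqrt N$.*

*(b) $\mathbb P_n[(D/\pi-1)S\xi^\lambda]\preceq n^{-1/2}\|\lambda\|$ and $\mathbb P_n[(D/\pi-1)g_\theta]\preceq h^{1/2}|\theta|$.*

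*(c) $|\theta|^2\preceq\mathbb P_n[Dg_\theta^2]$.*

**Proof of Lemma 2:** Choose $P\in\mathcal P$ with $\|v_\theta-P\|\le n^{-2}|\theta|$. It is a combination of polylogarithmically many tensor Chebyshev polynomials, with coefficients at most $2^p\|P\|$. Similarly, $\lambda$ is a combination of $J$ bin indicators. Up to logarithms, it suffices to bound linear and bilinear expressions on these two bases.

(a) The first bound follows from $S1=1$, Assumption 3(i), (A.1) and (A.3). The second follows from (A.1) and Hoeffding's inequality given the design. We also obtain
$$\|g_\theta-P-S\xi^\lambda\|\preceq h|\theta|.\tag{A.5}$$

(b) Because the column sums in (A.1) are bounded, Hoeffding's inequality gives the first bound, and also
$$\mathbb P_n[DP\,S\xi^\lambda]\preceq n^{-1/2}\|P\|\|\lambda\|\preceq h^{p/2}|\theta|^2.\tag{A.6}$$
In addition, $\mathbb P_n[(D/\pi-1)P]\preceq n^{-1/2}\|P\|$. With (A.5) and $\sqrt{N/n}=h^{p/2}$, this proves (b).

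(c) By (A.1) and (A.4), the conditional mean of $\mathbb P_n[D(S\xi^\lambda)^2]$ is at least $c\|\lambda\|^2/(NJ)$. For bin indicators $a,a'$, the products $(S\xi^a)_i(S\xi^{a'})_i$ have conditional second moment $O(N^{-2})$. Each is independent of all but $O(N)$ of the others. Hence $\mathbb P_n[D\,S\xi^a\,S\xi^{a'}]$ has conditional variance $O(h^p/N^2)$. Chebyshev's inequality over the $J^2$ pairs gives $\|\lambda\|^2/N\preceq\mathbb P_n[D(S\xi^\lambda)^2]$. Together with (A.3) and (A.6), this yields $|\theta|^2\preceq\mathbb P_n[D(P+S\xi^\lambda)^2]$. Now apply (A.5). □

**Proof of Proposition 1:** Choose a compact interval $W\subset(0,\infty)$ whose interior contains the range of $1/\pi$. Extend $(\phi')^{-1}$ from $\phi'(W)$ to a $C^2$ function $\omega$ on $\mathbb R$ with $c\le\omega'\le C$ and $|\omega''|\le C$. Then $\omega(m)=1/\pi$. Let $\Omega'=\omega$ and
$$\mathcal L_n(g)=\mathbb P_n[D\Omega(g)-g].$$
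By Lemma 2(c), $\theta\mapsto\mathcal L_n(g_\theta)$ is strongly convex. Its minimizer $\widehat\theta$ satisfies
$$\mathbb P_n[\{D\omega(g_{\widehat\theta})-1\}g_\theta]=0\qquad\text{for all }\theta.\tag{A.7}$$

We first construct a deterministic comparison point. Let $k=\min(J,\lfloor\sqrt{\log n}\rfloor)$. By Assumptions 2(ii) and 4, there are $a,u$ with $\|a\|\le2^k$ and $\|m-Ta-u\|_2$ negligible. Apply Lemma 1 to $F(\cdot\mid x)$ at the grid points $y_j=j\lfloor J/k\rfloor/J$. The step function $\sum_j(\int aL_j')\,1(\cdot\le y_j)$ has norm at most $C^k=n^{o(1)}$. Its image under $T$ is within $C_02^k/(k-1)!$ of $Ta$. Moving its integral into $u$ gives $\theta^\circ$ with $\|\lambda^\circ\|\le n^{o(1)}$ and $\|v_{\theta^\circ}-m\|_2$ negligible.

By (A.3), $v_{\theta^\circ}-m$ is within $n^{-2}$ of a function with Lipschitz constant $\preceq1$. Such a function, with supremum norm $s$, exceeds $s/2$ in absolute value on a cube of side $\min(s,1)(\log n)^{-C}$. Hence $\|v_{\theta^\circ}-m\|$ is negligible. By Lemma 2(a), $\|g_{\theta^\circ}-m\|$ is also bounded by a negligible sequence.

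Put $\vartheta=\widehat\theta-\theta^\circ$. Lemma 2 and (A.7) give
$$|\vartheta|^2\preceq\mathbb P_n[D\{\omega(g_{\widehat\theta})-\omega(g_{\theta^\circ})\}g_\vartheta]=-\mathbb P_n[\{D\omega(g_{\theta^\circ})-1\}g_\vartheta]\preceq(\|g_{\theta^\circ}-m\|+h^{1/2})|\vartheta|.$$
So there is a negligible sequence $\eta\ge h$ such that $\|g_{\widehat\theta}-m\|\le\eta$ and
$$\widehat\theta\in\Theta:=\{\theta:\ \|v_\theta-m\|\le\eta,\ \|\lambda\|\le\eta\sqrt N\}.\tag{A.8}$$
The weights $w=\omega(g_{\widehat\theta})$ therefore lie in $W$ and satisfy $\phi'(w)=g_{\widehat\theta}$. They are feasible by (A.7). Any feasible $w'$ has $\mathbb P_n[D\phi'(w)(w'-w)]=0$, so strict convexity makes $w$ the unique solution for the treated units. □

## B Proofs of Theorems 1–3

**Lemma 3.** *Let $s\ge2$.*

*(a) (Bousquet et al., 2020, Theorem 4.) Let $V_1,\dots,V_k$ be independent, and let $\chi_1,\dots,\chi_k$ be functions of them. Suppose that $\mathbb E[\chi_l\mid(V_i)_{i\ne l}]=0$ and $|\mathbb E[\chi_l\mid V_l]|\le A$. Suppose also that changing one $V_i$ with $i\ne l$ changes $\chi_l$ by at most $A'$. Then*
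$$\Big\|\sum_l\chi_l\Big\|_{L_s}\le12\sqrt2\,skA'\lceil\log_2k\rceil+4A\sqrt{sk}.$$

*(b) (Ren and Liang, 2001.) If $\chi_1,\dots,\chi_k$ are independent and centered, then $\|\sum_l\chi_l\|_{L_s}\le3\sqrt{2sk}\max_l\|\chi_l\|_{L_s}$.*

For $\theta\in\Theta$, put $r=D\{\omega(g_\theta)-1/\pi\}$, $\gamma=D\omega'(g_\theta)$ and
$$\sigma_y(x)=\int_0^y\{\lambda(t)-T\lambda(x)\}f(t\mid x)\,dt.$$
This is the conditional covariance of $\lambda(Y)$ and $1(Y\le y)$. Let $\mathcal Y_n\subset[0,1]$ be any deterministic set of at most $n^2$ points that contains the grid. The next lemma is an approximate, uniform analogue of the identity of Stein (1981).

**Lemma 4.** *Let $M$ be $S$ or the identity matrix. Uniformly in $\theta\in\Theta$ and $y\in\mathcal Y_n$,*
$$\mathbb P_n[r\,M\xi^y]-\frac1n\sum_{i,l}\gamma_iM_{il}S_{il}\,\sigma_y(X_l)\preceq\eta\rho.$$

**Proof of Lemma 4:** Fix $\theta$, $y$ and the design. We have $n\mathbb P_n[rM\xi^y]=\sum_l\xi_l^yU_l$, where $U_l=\sum_iM_{il}r_i$. Let $\mathbb E_l$ integrate over $Y_l$ only. Replacing $Y_l$ by $Y_l'$ changes $g_{\theta,i}$ by $S_{il}\{\lambda(Y_l')-\lambda(Y_l)\}=O(\eta/\sqrt N)$. Expanding $\omega$ around the realized $g_{\theta,i}$ and using (A.1) gives
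$$\mathbb E_l[\xi_l^yU_l]=\sum_i\gamma_iM_{il}S_{il}\,\sigma_y(X_l)+O(\eta^2/N).$$

It remains to bound the sum of $\chi_l=\xi_l^yU_l-\mathbb E_l[\xi_l^yU_l]$. Clearly $\mathbb E_l\chi_l=0$, and changing another outcome changes $\chi_l$ by $O(\eta/\sqrt N)$. Since $m$ is Lipschitz and $\eta\ge h$, we have $\|Sv_\theta-m\|\le C\eta$. Also $\mathbb E[(S\xi^\lambda)_i^2\mid Y_l]\le C\eta^2$. Thus $\mathbb E[|r_i|\mid Y_l]\le C\eta$, and so $|\mathbb E[\chi_l\mid Y_l]|\le C\eta$.

Partition $[0,1]^p$ into congruent cubes of side between $h$ and $2h$. The variable $\chi_l$ involves only the outcomes of units within $2h$ of $X_l$. The sum over one cube therefore involves $O(N)$ outcomes. By Lemma 3(a), with zero functions added for the units outside the cube, its $L_s$ norm is at most $Cs\eta\sqrt N\log n$.

Cubes whose indices agree modulo 6 in every coordinate give independent sums. Applying Lemma 3(b) to each of the $6^p$ classes yields
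$$\Big\|\sum_l\chi_l\Big\|_{L_s}\le Cs^{3/2}\eta\sqrt n\log n.$$
The sum exceeds $e$ times this bound with probability at most $e^{-s}$.

The expression in the lemma is Lipschitz in $\theta\in\Theta$, with a bounded constant, for the norm $\|\lambda\|+\|u\|$. In this norm $\Theta$ has an $n^{-3}$-net whose log-cardinality is $\preceq1$. Take $s$ to be a large power of $\log n$, and use a union bound over the net and $\mathcal Y_n$. □

From now on, $\lambda,v,g,\gamma,\sigma_y$ and $w=\omega(g)$ are evaluated at $\widehat\theta$. Define
$$B(y)=\mathbb P_n[(Dw-1)F_y],\quad G(y)=\mathbb P_n[(Dw-1)SF_y],\quad Z(y)=\mathbb P_n[(D/\pi-1)S\xi^y],$$
$$H_1(y)=\sum_l\mu_l\sigma_y(X_l),\quad H_2(y)=\sum_l\nu_l\sigma_y(X_l),\qquad\mu_l=\frac{\gamma_lS_{ll}}n,\quad\nu_l=\frac1n\sum_i\gamma_iS_{il}^2.$$
The functions $B$ and $G$ are tame. The coefficients $\mu_l,\nu_l$ are nonnegative, with $\mu:=\sum_l\mu_l\le C/N$ and $\sum_l\nu_l\asymp1/N$.

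We have the identity $\widehat F(y)-F(y)=\mathbb P_n\psi_y+B(y)+\mathbb P_n[r\xi^y]$. The constraint at $q_j$ reads $G(q_j)+Z(q_j)+\mathbb P_n[rS\xi^{q_j}]=0$. Lemma 4 and (A.8) therefore give
$$\widehat F(y)-F(y)-\mathbb P_n\psi_y-B(y)-H_1(y)\preceq\eta\rho\qquad(y\in\mathcal Y_n),\tag{B.1}$$
$$G(q_j)+H_2(q_j)+Z(q_j)\preceq\eta\rho.\tag{B.2}$$
By Hoeffding's inequality and Lemma 2(b), $\mathbb P_n\psi_y\preceq n^{-1/2}$ and $Z(q_j)\preceq n^{-1/2}$.

For any function $H$, write $\int\lambda\,dH=\sum_j\lambda(q_j)\{H(q_j)-H(q_{j-1})\}$. This is at most $2J\|\lambda\|\max_j|H(q_j)|$ in absolute value. Assumption 3(iii), Lemma 2(a) and (A.4) give
$$\int\lambda\,d(B-G)=\mathbb P_n[(Dw-1)(v-Sv)]\preceq h,\qquad\int\lambda(y)\,d_y\sigma_y(x)\ge c\|\lambda\|^2/J.\tag{B.3}$$

Next, for a function $z$ of $x$, let
$$\mathcal L(z)=\mathbb E[\pi\{\Omega(z)-\Omega(m)\}-(z-m)].$$
Since $\pi\omega(m)=1$ and $\omega'\asymp1$, we have $\mathcal L(z)\asymp\|z-m\|_2^2$. Hence
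$$\mathcal E(R):=\inf\{\mathcal L(Ta+u):\|a\|\le R,\ u\in\mathcal U\}\asymp\mathcal A(R)^2.$$
For $0<\delta<\min(\alpha,b)/8$, let
$$\mathcal N_\delta=\{n:\ \mathcal E(n^{b-2\delta})-\mathcal E(n^b)>n^{-\delta}\}.$$
The following lemma says that the multiplier and the true imbalance cannot both be small. It is in the spirit of converse results for Tikhonov regularization (Engl et al., 1996).

**Lemma 5.** *(a) The set $\mathcal N_\delta$ is infinite if the model is ill-posed. It contains all large $n$ if the model is regularly ill-posed.*

*(b) Along $\mathcal N_\delta$, the probability that both $\|\lambda\|\le n^{b-2\delta}$ and $\|B'\|\le n^{-b-2\delta}$ tends to zero.*

**Proof of Lemma 5:** (a) Suppose that $\mathcal N_\delta$ is finite. For large $n$, put $n'=\lfloor n^{b/(b-2\delta)}\rfloor\ge2n$. Since $\mathcal E$ is nonincreasing,
$$\mathcal E(n^{b-2\delta})-\mathcal E\{(n')^{b-2\delta}\}\le n^{-\delta}.$$
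Iterating and using $\mathcal E(\infty)=0$ gives $\mathcal E(n^{b-2\delta})\le Cn^{-\delta}$ for all large $n$. Then $\mathcal A$ decays polynomially, so the model is not ill-posed. In the regular case, $\mathcal E(n^b)=o\{\mathcal E(n^{b-2\delta})\}$ and $\mathcal E(n^{b-2\delta})=n^{-o(1)}$, which gives the second claim.

(b) Suppose that both inequalities hold. Choose a deterministic $z=Ta+u$ with $\|a\|\le n^b$ and $\mathcal L(z)\le\mathcal E(n^b)+1/n$. Both $g$ and $u$ are balanced, so convexity gives
$$\mathcal L_n(z)-\mathcal L_n(g)\ge\mathbb P_n[(Dw-1)(z-g)]=\int aB'\ge-n^{-2\delta}.$$
By Lemma 2(a), $\mathcal L_n(g)-\mathcal L_n(v)\preceq h+n^{-2\delta}$.

By (A.3) and (A.8), both $z$ and $v$ lie within $n^{-2}$ of $\{P\in\mathcal P:\|P\|\le(\log n)^C\}$. This set has an $n^{-1}$-net of log-cardinality $\preceq1$. Hoeffding's inequality thus gives $\mathcal L_n(\cdot)-\mathcal L_n(m)-\mathcal L(\cdot)\preceq n^{-1/2}$ at both functions. Consequently,
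$$\mathcal E(n^{b-2\delta})\le\mathcal L(v)\le\mathcal E(n^b)+n^{-2\delta+o(1)},$$
which is impossible for large $n\in\mathcal N_\delta$. □

**Proof of Theorem 1:** Choose $\delta$ as above with $4\delta<\varepsilon$, and let $n\to\infty$ in $\mathcal N_\delta$. Put $t=n^{-\delta}$ and $e_n=n^{-b-4\delta}$. The ratio $\rho/e_n$ tends to zero polynomially. Let $\mathcal Y_n$ contain the grid, the points $q_j\pm t$ for $0<j<J$, and nodes for (A.2) inside $I$.

Suppose that $\sup_I|\widehat F-F|\le e_n$. Then (B.1) gives
$$|B+H_1|\le2e_n\quad\text{on }\mathcal Y_n\cap I.\tag{B.4}$$
We show in three steps that both inequalities in Lemma 5(b) follow.

*Step 1: the multiplier has a large jump in $I$.* We claim that there is a grid point $q$ with $[q-t,q+t]\subset I$ at which the jump $d$ of $\lambda$ satisfies
$$\|\lambda\|\le n^{o(1)}(|d|+N\rho).\tag{B.5}$$
For $I=[0,1]$, take the largest jump. Since $\int\lambda=0$, we have $\|\lambda\|\le J|d|$.

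For a dense grid, let $I'$ be the middle half of $I$, and take the largest jump in $I'$. Let $q_*$ be the first grid point of $I'$, and let $\lambda_*$ be the value of $\lambda$ just to its right. Put
$$\Gamma(y)=\int_{q_*}^y\{\lambda(s)-\lambda_*\}\sum_l\nu_lf(s\mid X_l)\,ds,\qquad\widetilde G=G+H_2-\Gamma.$$
Then $\widetilde G'(y)=G'(y)+\sum_l\nu_l\{\lambda_*-T\lambda(X_l)\}f(y\mid X_l)$, so $\widetilde G$ is tame. By (B.2), $\widetilde G+\Gamma\preceq\rho$ on the whole grid. At the grid points of $I'$ we have $\Gamma\preceq|d|/N$. Hence (A.2) gives
$$\|\widetilde G\|\le n^{o(1)}(|d|/N+\rho),$$
and the same bound holds for $\Gamma$ at every grid point. The increment of $\Gamma$ over the $j$th bin has absolute value at least $c|\lambda(q_j)-\lambda_*|/(NJ)$. Since $\|\lambda\|\le2\|\lambda-\lambda_*\|$, (B.5) follows.

*Step 2: a smooth function cannot cancel a kink.* Since $\|H_1\|\le C\mu\|\lambda\|$, (A.2) and (B.4) give
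$$\|B\|_{C^2}\le n^{o(1)}(e_n+\mu\|\lambda\|).\tag{B.6}$$
Because $t<1/J$, the definition of $\sigma_y$ shows that
$$H_1(q+t)-2H_1(q)+H_1(q-t)=td\sum_l\mu_lf(q\mid X_l)+O(t^2\mu\|\lambda\|).$$
The corresponding second difference is at most $8e_n$ for $B+H_1$, and at most $t^2\|B''\|$ for $B$. Therefore
$$c\,t\mu|d|\le8e_n+t^2n^{o(1)}(e_n+\mu\|\lambda\|).$$
Combining this with (B.5) and $\mu N\rho\le Ce_n$ yields
$$\mu\|\lambda\|\le n^{o(1)}(e_n/t+t\mu\|\lambda\|).$$
Since $t\,n^{o(1)}\to0$, the last term can be absorbed on the left. Then (B.6) gives $\|B'\|\le n^{-b-3\delta+o(1)}$.

*Step 3: a small imbalance forces a small multiplier.* By (B.2) and (B.3),
$$\|\lambda\|^2/N\preceq\int\lambda\,dH_2\preceq\|\lambda\|(\|B'\|+\rho)+h.$$
Hence $\|\lambda\|\preceq N(\|B'\|+\rho)+\sqrt{Nh}\le n^{b-3\delta+o(1)}$.

Lemma 5(b) now shows that $\mathbb P(\sup_I|\widehat F-F|\le e_n)\to0$ along $\mathcal N_\delta$. Lemma 5(a) completes the proof. □

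**Lemma 6.** *In the Nadaraya–Watson case, Assumption 3 holds and $\beta_n\preceq h^2+hN^{-1/2}$. Moreover, $Z(q_j)\preceq(nN)^{-1/2}$. With $\kappa=K(0)-\int K^2$ and $\bar f=\pi f_X$,*
$$H_1(y)-H_2(y)-\frac\kappa N\,\mathbb P_n[\gamma\sigma_y/\bar f]\preceq\frac{\|\lambda\|}N(h+N^{-1/2}).\tag{B.7}$$

**Proof of Lemma 6:** Set $\bar f=0$ outside the cube, and let $\bar f_k(x)=\int K(z)^k\bar f(x+hz)\,dz$. Then $\bar f_1\ge c$ on the cube. Bernstein's inequality given $X_i$ yields
$$N^{-1}\sum_lD_lK_{il}^k-\bar f_k(X_i)\preceq N^{-1/2},\qquad k=1,2.\tag{B.8}$$
This verifies Assumption 3.

Call $i$ interior if $X_i$ is at least $h$ from the boundary. All but a fraction $O(h)$ of the units are interior. For interior $i$, Bernstein's inequality and the symmetry of $K$ give $\sum_lS_{il}(X_l-X_i)\preceq h^2+hN^{-1/2}$. For the other units this sum is $O(h)$. A Taylor expansion of $F_y$ gives the bound on $\beta_n$.

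For treated interior $i$, (B.8) gives
$$S_{ii}-\sum_lS_{il}^2-\frac{\kappa}{N\bar f(X_i)}\preceq\frac{h+N^{-1/2}}N.$$
For the other treated units the left side is $O(1/N)$. The function $\sigma_y$ has norm and Lipschitz constant $O(\|\lambda\|)$. So replacing $\sigma_y(X_l)$ by $\sigma_y(X_i)$ in $H_2$ costs $O(h\|\lambda\|/N)$, and (B.7) follows.

Finally, $Z(y)=n^{-1}\sum_lz_l\xi_l^y$ with $z_l=\sum_i\{D_i/\pi(X_i)-1\}S_{il}$. Replacing the denominator of $S_{il}$ by $N\bar f_1(X_i)$ changes $z_l$ by $\preceq N^{-1/2}$. Given the covariates, the result is $D_l$ times a sum of $O(N)$ independent centered terms of size $O(1/N)$. Thus $z_l\preceq N^{-1/2}$, and Hoeffding's inequality given the design bounds $Z(q_j)$. □

**Proof of Theorem 2:** By (A.8), $H_1$ and $H_2$ are $O(N^{-1/2})$. Then (B.2) and (A.2) give $\|G\|\le n^{o(1)}N^{-1/2}$. The weights are bounded, so $\|B-G\|\le C\beta_n$. Apply (B.1) with $\mathcal Y_n$ containing the multiples of $1/n$. The bound extends to all $y$ because $\widehat F$ is monotone and $F$ is Lipschitz. The last claim follows from Lemma 6, since $h^2=O(N^{-1/2})$ when $\alpha\ge1/(p+4)$. □

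**Proof of Theorem 3:** By (B.1), (B.2) and Lemma 6, at the grid points,
$$\widehat F(y)-F(y)-\mathbb P_n\psi_y-(B-G)(y)-\frac\kappa N\mathbb P_n[\gamma\sigma_y/\bar f]\preceq\frac\eta{\sqrt n}+\frac1N+\frac{h\|\lambda\|}N.\tag{B.9}$$

(i) Here $\kappa=0$. Using $\|B-G\|\le C\beta_n$ and (A.8), the remainder is $\preceq\eta n^{-1/2}+N^{-1}+h^2+hN^{-1/2}$. For $p=1$ and $1/4<\alpha<1/2$, this stays $o(n^{-1/2})$ after multiplication by any power of $\log n$.

(ii) Take $\delta$ and $e_n$ as in the proof of Theorem 1, and suppose that $|\widehat F-F|\le e_n$ on the grid. Integrate $\lambda$ against (B.9). By (B.3), (A.8) and $\kappa\neq0$,
$$\|\lambda\|^2/N\preceq\|\lambda\|e_n+h.$$
Hence $\|\lambda\|\le n^{b-4\delta+o(1)}$. By (B.1), $|B|\le2e_n+C\|\lambda\|/N$ on the grid. Then (A.2) gives $\|B'\|\le n^{-b-4\delta+o(1)}$, and Lemma 5 completes the proof. □

## C Proofs of Propositions 2 and 3

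**Proof of Proposition 2:** We have $\partial_y^kF(y\mid x)=x_1^{k-1}e^{x_1y}/\zeta(x_1)$, and $\zeta$ is entire with $1\le\zeta\le e$ on $[0,1]$. Assumption 1 follows.

Regard $\Phi=\zeta m$ as a function on $[0,1]$. Let $d_k$ be its $L_2$ distance from the polynomials of degree at most $k$, and put $\ell=\log R/\log\log R$. We claim that for each $\varepsilon\in(0,1)$ there is $c>0$ such that, for large $R$,
$$c\,d_{\lceil(1+\varepsilon)\ell\rceil}-R^{-c}\le\mathcal A(R)\le d_{\lfloor(1-\varepsilon)\ell\rfloor}+R^{-c}.\tag{C.1}$$

For the lower bound, it suffices to consider $\|a\|\le R$ with $\|m-Ta-u\|_2\le\|m\|_2$. Averaging $u$ over $x_2,\dots,x_p$ does not increase this error. The averaged polynomial has bounded degree and coefficients $O(R)$. Since $\zeta(t)Ta(t)=\int a(y)e^{ty}dy$, the $j$th Taylor coefficient of $\zeta\cdot(Ta+u)$ is $O(RC^j/j!)$. Truncation at degree $\lceil(1+\varepsilon)\ell\rceil$ therefore costs at most $R^{-\varepsilon+o(1)}$.

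For the upper bound, let $k=\lfloor(1-\varepsilon)\ell\rfloor$, and let $P(t)=\sum_{j\le k}p_jt^j$ attain $d_k$. The coefficients and supremum norm of a polynomial of degree at most $2k$ are at most $C^k$ times its $L_2[0,1]$ norm. On such polynomials, the functional $V\mapsto\sum_{j\le k}p_jV^{(j)}(0)$ therefore has an $L_2$ representer $a$ with $\|a\|\le C^kk!\le R$. Its moments are $\int a(y)y^jdy=j!\,p_j$ for $j\le k$, and zero for $k<j\le2k$. Thus
$$\|\zeta\,Ta-P\|\le C\|a\|/(2k)!\le C^k/k!=R^{-(1-\varepsilon)+o(1)},$$
which proves (C.1).

(i) Since $\Phi$ is infinitely differentiable, Jackson's theorem gives $d_k=O(k^{-s})$ for every $s$. Assumption 4 follows from (C.1).

(ii) If $\mathcal A$ decays polynomially, (C.1) gives $d_k\le\exp(-ck\log k)$ for all large $k$. The Legendre series of $\Phi$ then converges locally uniformly on $\mathbb C$.

(iii) Here $\Phi(t)=\zeta(t)\{1+\log(1+e^{-t})\}$. Let $t_0$ be the zero of $1+e^{-t}$ on the positive imaginary axis that is closest to the origin. Substitute $t=1/2+(z+z^{-1})/4$, and let $z_0$ be the preimage of $t_0$ with $r_0=|z_0|>1$.

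The Laurent coefficients $a_j$, $j\ge1$, of $\Phi(t(z))$ are half the Chebyshev coefficients of $\Phi$. The only singularities with $1\le|z|\le r_0$ are $z_0$ and $\bar z_0$. Near $z_0$, the function equals $\zeta(t(z))\log(1-z/z_0)$ plus a holomorphic function, and $\zeta(t_0)=-2/t_0\ne0$. Singularity analysis (Flajolet and Sedgewick, 2009, Chapter VI) gives
$$a_j=-\frac2j\operatorname{Re}\{\zeta(t_0)z_0^{-j}\}+O(r_0^{-j}j^{-2}).$$
Hence $d_k\le Cr_0^{-k}$. Since $z_0$ is not real, we also have $\max(|a_{k+1}|,|a_{k+2}|)\ge cr_0^{-k}/k$ for large $k$.

Let $\Phi_{2k}$ be the Chebyshev partial sum of degree $2k$, and let $P$ attain $d_k$. Then
$$\max(|a_{k+1}|,|a_{k+2}|)\le\|\Phi_{2k}-P\|\le(2k+1)\|\Phi_{2k}-P\|_2\le(2k+1)(d_k+Cr_0^{-2k}).$$
So $d_k=r_0^{-k+o(k)}$. Letting $\varepsilon\downarrow0$ in (C.1) gives $\log\mathcal A(R)\sim-\ell\log r_0$. □

**Proof of Proposition 3:** Let $I$ be a compact interval of positive length inside $(Q(\tau_1),Q(\tau_2))$. Suppose that $|\widehat Q-Q|\le s$ on $[\tau_1,\tau_2]$, with $s>0$ small. For $y\in I$,
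$$\widehat Q\{F(y-s)\}\le y<\widehat Q\{F(y+2s)\},$$
so $F(y-s)\le\widehat F(y)<F(y+2s)$. Thus $\sup_I|\widehat F-F|\le2C_0s$, and Theorem 1 gives the first claim.

For the second claim, note that $\widehat Q$ does not use the untreated outcomes. Let $E_1$ and $E_2$ be the errors of the estimated quantile treatment effect for the two pairs. Equivariance gives $2E_1-E_2=\widehat Q-Q$. So $E_1$ and $E_2$ cannot both be $O_p(n^{-1/2})$ uniformly on $[\tau_1,\tau_2]$. □
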